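# Average-Reward Linear TD(1) Learns the Time-Reversed Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of average-reward linear TD($\lambda$) covers $\lambda<1$, and as $\lambda\uparrow1$ its solutions approach the least-squares fit of the value function. This paper shows that the unmodified algorithm learns something else at $\lambda=1$. Take tabular features, a non-uniform stationary distribution, and learning rates $\alpha/(t+t_0)$ with $\alpha$ small and $t_0$ large. Then the averaged iterates converge, up to an additive constant, to *minus the expected sum of past centered rewards*. This limit can rank the states in the opposite order to their values. The reversal also occurs for $\lambda$ close to 1 whenever a constant learning rate lies between roughly $(1-\lambda)^{3/2}$ and $1-\lambda$. For arbitrary features under a nondegeneracy condition, the limit is a projection of the same time-reversed function, and stability is governed by the zeros of one rational function. We give $L^2$ rates in the stable case and prove divergence when a zero has positive real part.

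## 1 Introduction

Temporal difference learning (TD, Sutton, 1988) estimates the value of a policy from a single trajectory. Its trace parameter $\lambda$ interpolates between one-step bootstrapping at $\lambda=0$ and Monte Carlo regression at $\lambda=1$. Xie et al. (2025) prove $L^2$ rates for linear TD($\lambda$) with arbitrary features. Their discounted theorem allows $\lambda\in[0,1]$, while their average-reward theorem allows only $\lambda\in[0,1)$. What does the average-reward algorithm do at the missing endpoint?

Two answers suggest themselves. The trace no longer decays, so the algorithm might always diverge. Or the learning rate might compensate for the growing trace and produce the Monte Carlo solution. Both are wrong. This paper proves that **average-reward TD(1) can be stable, and that it then learns the value function of the past with the sign reversed**. For example, on a two-state chain whose values differ by $10/3$, the averaged estimates of this difference converge to $-7/3$ (Section 6).

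The effect extends below the endpoint. It occurs for $\lambda$ near 1 if the trace is normalized by $1-\lambda$ and the learning rate is small and fixed. It persists for learning rates that are polynomially smaller. Table 1 places these results among earlier ones.

| | Trace | Features | Target | Rate |
|---|---|---|---|---|
| Tsitsiklis and Van Roy (1999) | $\lambda<1$ | Independent | Forward | |
| Konda and Tsitsiklis (2003) | $\lambda=1$, with resets | Independent | Forward | |
| Zhang et al. (2021) | $\lambda<1$ | Independent | Forward | ✓ |
| Xie et al. (2025) | $\lambda<1$ | Arbitrary | Forward | ✓ |
| Theorem 1 | $\lambda=1$ | Assumptions 3.2, 3.3 | Reversed | ✓ |
| Theorem 2 | $\lambda$ near 1 | Assumptions 3.2, 3.3 | Reversed | ✓ |

Table 1: Analyses of average-reward TD($\lambda$). "Target" says which value function is approximated. Our assumptions allow linearly dependent features. They hold for tabular features whenever the stationary distribution is not uniform.

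## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $d(w,U)$ for the distance from a point to a set, and $\mathbf 1$ for the all-ones vector.

**Markov Decision Processes.** Fix a policy $\pi$ in a finite MDP. It generates states $S_t$, actions $A_t$ and rewards $R_{t+1}=r(S_t,A_t)$. The state chain has transition matrix $P$ and stationary distribution $d_\pi$. We write $\mathbb E_t$ for expectation given $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$, and $\overline{\mathbb E}$ for expectation over a stationary transition $(S,R,S')$. The average reward is $J_\pi=\overline{\mathbb E}R$.

**Linear Function Approximation.** The matrix $X$ has rows $x(s)^\top$. Put
$$x_t=x(S_t),\qquad \Delta_t=x_{t+1}-x_t,\qquad \delta_t(w)=R_{t+1}-J_\pi+\Delta_t^\top w .$$
The symbols $\Delta$ and $\delta(w)$ refer to a stationary transition. Let $\mathcal N=\{w\mid Xw\in\mathbb R\mathbf 1\}$, which is the space $\ker(X_1)$ of Xie et al. (2025). Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. The covariance matrix $\Sigma$ of $x(S)$ has kernel $\mathcal N$.

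**Average-Reward Setting.** Starting from deterministic $w_0,\hat J_0$ and $e_{-1}=0$, the algorithm is
$$
\begin{aligned}
e_t&=\lambda e_{t-1}+x_t,\\
w_{t+1}&=w_t+\alpha_t(R_{t+1}-\hat J_t+\Delta_t^\top w_t)e_t,\\
\hat J_{t+1}&=\hat J_t+c_\beta\alpha_t(R_{t+1}-\hat J_t),
\end{aligned}
$$
where $c_\beta>0$. Write $\bar w_t=t^{-1}\sum_{j<t}w_j$. The intended target is
$$\bar v_\pi(s)=\sum_{j\ge0}\mathbb E[R_{t+j+1}-J_\pi\mid S_t=s].$$
For $\lambda<1$, Xie et al. (2025) prove convergence to a coset $\overline W_*$ of $\mathcal N$. With tabular features, $\overline W_*=\bar v_\pi+\mathbb R\mathbf 1$.

**Backward Values.** On a two-sided stationary trajectory, define
$$u_\pi(s)=\sum_{j\ge0}\mathbb E[R_{t-j}-J_\pi\mid S_t=s].$$
We call $-u_\pi$ the *time-reversed value function*. The TD error of $\bar v_\pi$ has mean zero given the current state. The TD error of $-u_\pi$ has mean zero given the next state:
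$$\overline{\mathbb E}[R-J_\pi-u_\pi(S')+u_\pi(S)\mid S']=0.\tag{1}$$

## 3 Main Results

The assumptions involve the quantities
$$\mu=\Pi X^\top d_\pi,\qquad f=X\mu,\qquad \ell=\overline{\mathbb E}[f(S')\Delta],\qquad G(z)=\ell^\top(\Sigma+zI)^{-1}\mu .$$
The inverse is taken on $\mathcal N^\perp$, so $G$ is defined for all complex $z$ with $\operatorname{Re}z\ge0$.

**Assumption 3.1.** $P$ is irreducible and aperiodic.

**Assumption 3.2.** $\mu\ne0$.

**Assumption 3.3.** $G$ has no zero with $\operatorname{Re}z\ge0$.

Assumption 3.2 says that $f$ is not constant. For tabular features it says that $d_\pi$ is not uniform. Assumption 3.3 is automatic in several cases.

**Lemma 1.** *Under Assumptions 3.1 and 3.2, Assumption 3.3 holds if (i) the features are tabular or a state aggregation, (ii) the states are i.i.d., or (iii) $\mu$ is an eigenvector of $\Sigma$.*

See Section B.1 for the proof.

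**The Solution Set.** For a small gain $\alpha>0$, define
$$K(s,s')=P(s,s')\big(1+\alpha(f(s')-f(s))\big),\qquad \mathcal T=(I-K)^{-1}\{Xy+a\mathbf 1\mid y\perp\mu,\ a\in\mathbb R\},$$
$$\overleftarrow W_*=\{w\mid \overline{\mathbb E}[\psi(S')\,\delta(w)]=0\ \text{ for all }\psi\in\mathcal T\}.$$
The test functions are evaluated at the *next* state.

**Lemma 2.** *Let Assumptions 3.1–3.3 hold and let $\alpha$ be small enough. Then $\overleftarrow W_*=\{w_\infty\}+\mathcal N$ for some $w_\infty\in\mathcal N^\perp$. Modulo constants, $Xw_\infty$ is the image of $-u_\pi$ under a linear projection onto $\operatorname{col}(X)$ that does not depend on the rewards. In particular, if $u_\pi\in\operatorname{col}(X)+\mathbb R\mathbf 1$, then*
$$\overleftarrow W_*=\{w\mid Xw\in-u_\pi+\mathbb R\mathbf 1\}.$$

See Section B.2 for the proof.

Throughout, the positive constants $\bar\alpha,c,C$ and those implicit in $O(\cdot)$ depend only on the MDP, $\pi$, $X$, $c_\beta$ and $\hat J_0$. A primed constant $C'$ may also depend on $w_0$, $\lambda$ and the learning rates, but not on $t$.

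**The Endpoint $\lambda=1$.**

**Theorem 1.** *Let Assumptions 3.1–3.3 hold. There is $\bar\alpha>0$ with the following property. Let $\lambda=1$ and $\alpha_t=\alpha/(t+t_0)$, where $0<\alpha\le\bar\alpha$, $t_0\ge2$ and $t_0/\ln^2t_0\ge\alpha^{-2}$. Then for all $t\ge1$,*
$$\mathbb E\big[d(w_t,\overleftarrow W_*+\mathbb R\mu)^2\big]+\mathbb E\big[d(\bar w_t,\overleftarrow W_*)^2\big]\le C't^{-c\alpha}.$$
*Moreover, $d(\bar w_t,\overleftarrow W_*)\to0$ almost surely.*

Averaging is needed in the direction $\mu$. If $\Pi w_t$ converged to some $w$, its increments would be $\alpha\delta_t(w)\mu+o(1)$. This would force $\delta(w)=0$ on every possible transition.

**Below the Endpoint.**

**Theorem 2.** *Let Assumptions 3.1–3.3 hold. Let $\lambda\in[1/2,1)$ and $\alpha_t\equiv\eta$, where*
$$(1-\lambda)^{3/2}\ln\tfrac1{1-\lambda}\le\eta\le\bar\alpha(1-\lambda).$$
*Define $\overleftarrow W_*$ with $\alpha=\eta/(1-\lambda)$. Then for all $t\ge1$,*
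$$\mathbb E\big[d(w_t,\overleftarrow W_*+\mathbb R\mu)^2\big]\le C'e^{-c\eta t}+C\frac{(1-\lambda)^3}{\eta^2},\qquad \mathbb E\big[d(\bar w_t,\overleftarrow W_*)^2\big]\le\frac{C'}t+C\frac{(1-\lambda)^3}{\eta^2}.$$

For instance, take tabular features and $\eta=(1-\lambda)^a$ with $1<a<3/2$. The long-run mean squared distance from $\bar w_t$ to $-u_\pi+\mathbb R\mathbf 1$ is $O((1-\lambda)^{3-2a})$. This happens although $\sup_t\|\eta e_t\|\to0$ as $\lambda\uparrow 1$, and although the mean update vanishes at $\bar v_\pi$.

**Divergence.** The next theorem shows that the conditions of Theorem 1 cannot be dropped. Its first part includes the large-$\alpha$ regime that Xie et al. (2025) use for $\lambda<1$.

**Theorem 3.** *Let Assumptions 3.1 and 3.2 hold. Let $\lambda=1$ and $\alpha_t=\alpha/(t+t_0)^\xi$ with $\xi\in(1/2,1]$.*

*(i) Suppose that $\xi<1$, or that $\xi=1$ and $\alpha$ is large enough. Given $\xi$ and $t_0$, for all but countably many such $\alpha$ and Lebesgue-almost every $w_0$, we have $\liminf_t t^{-1}\ln\|\Pi w_t\|>0$ almost surely.*

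*(ii) Suppose that $\xi=1$ and that $G$ has a zero with positive real part. If $\alpha$ is small enough and $t_0$ is as in Theorem 1, then $\sup_t\mathbb E\|\Pi w_t\|^2=\infty$ for all $w_0$ outside a proper affine subspace.*

**Stochastic Approximation.** Theorems 1 and 2 follow from one tracking result.

**Assumption LR.** We have $\alpha_t=\alpha\varepsilon_t$, and either

- (a) $\lambda=1$ and $\varepsilon_t=1/(t+t_0)$, or
- (b) $\lambda<1$ and $\varepsilon_t\equiv\varepsilon=1-\lambda$.

In both cases, $\varepsilon_0\le1/2$ and $\sqrt{\varepsilon_0}\ln(1/\varepsilon_0)\le\alpha\le\bar\alpha$.

Let $y_*$ be the point of least norm in $\overleftarrow W_*+\mathbb R\mu$. Define a scalar process by
$$p^*_0=0,\qquad p^*_{t+1}=p^*_t+\alpha\,\delta_t(y_*+p^*_t\mu).$$

**Theorem 4.** *Under Assumptions 3.1–3.3 and LR,*
$$\mathbb E\|\Pi w_t-y_*-p_t^*\mu\|^2\le C'\exp\Big(-c\sum_{j<t}\alpha_j\Big)+C\frac{\varepsilon_t}{\alpha^2}.$$

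The intuition for the reversal is as follows. Since $\alpha_t\Pi e_t\approx\alpha\mu$, one coordinate of $w_t$ stores the running sum of the TD errors. If that coordinate is stable, future errors must cancel past ones. TD(1) tries to decorrelate the features from the sum of future errors. It therefore decorrelates them from the sum of past errors, which leads to (1). Estimating $J_\pi$ is not the cause, since our proofs also apply with $\hat J_t\equiv J_\pi$.

## 4 Related Works

Tsitsiklis and Van Roy (1999) introduced the algorithm and proved convergence for $\lambda<1$. Zhang et al. (2021), Haque and Maguluri (2024) and Xie et al. (2025) give rates. These analyses fix $\lambda<1$ and need learning rates that are, or become, small in terms of $\lambda$. We take the reduction modulo $\mathcal N$ from Zhang et al. (2021) and Xie et al. (2025). Recent work treats modified algorithms (Tian et al., 2026), differential TD (Blaser et al., 2026; Antrobius and Zhang, 2026) and relative TD with a decaying trace (Sakha et al., 2026).

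The closest result at $\lambda=1$ is the critic of Konda and Tsitsiklis (2003). It resets its trace at regeneration times and approximates the forward value function. We know of no earlier analysis of the unmodified algorithm at $\lambda=1$.

Backward value functions are known. Morimura et al. (2010), Satija et al. (2020) and Zhang et al. (2020) design backward updates to learn them. Here the ordinary forward update learns one. It is also known that Markovian noise causes a bias proportional to a constant learning rate (Huo et al., 2023). Theorem 2 identifies a regime in which the learning rate vanishes while the bias remains of order one.

Our proofs use Poisson equation correctors (Benveniste et al., 1990). Assumption 3.3 resembles the minimum-phase condition of high-gain control, where slow modes approach the zeros of a transfer function (Kokotović et al., 1986).

## 5 Proofs of the Main Results

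Since $\Delta_t\in\mathcal N^\perp$, the sequence $\Pi w_t$ is generated by the same algorithm with features $\Pi x$. Except in Section B.1, we therefore assume $\mathcal N=\{0\}$. Then $\Sigma\succ0$ and $\mu=\overline{\mathbb E}x(S)$. Put
$$\Theta=I-\frac{\mu\mu^\top}{\|\mu\|^2},\qquad \Delta f_t=\mu^\top\Delta_t,\qquad \mathcal E=\ell^\top\mu=\tfrac12\overline{\mathbb E}(\Delta f)^2>0,\qquad M_0=\Theta\Sigma\Big(I-\frac{\mu\ell^\top}{\mathcal E}\Big).$$
We regard $M_0$ as an operator on $\mu^\perp$. By Lemma 9 in Section B.2, its eigenvalues with nonpositive real part are exactly the numbers $-z$ with $\operatorname{Re}z\ge0$ and $G(z)=0$.

Under Assumption LR, let $\Lambda=\alpha^2/\varepsilon_0\ge\ln^2(1/\varepsilon_0)$. Decreasing $\bar\alpha$ makes $\varepsilon_0$ as small and $\Lambda$ as large as needed, and we do so without further mention. In particular $c_\beta\alpha<1/2$, so $\hat J_t=O(1)$.

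### 5.1 Proof of Theorem 4

In both cases of Assumption LR, the vector $\bar x_t=\varepsilon_te_t$ satisfies $\bar x_{-1}=0$ and
$$\bar x_t=(1-\varepsilon_t)\bar x_{t-1}+\varepsilon_tx_t,\qquad w_{t+1}=w_t+\alpha\big(\delta_t(w_t)+J_\pi-\hat J_t\big)\bar x_t.\tag{2}$$
We first control the scalar process.

**Lemma 3.** *We have $\sup_t\mathbb E(p_t^*)^4\le C$. The averages $y_*+t^{-1}\sum_{j<t}p_j^*\mu$ converge to $w_\infty$ almost surely, with mean squared error at most $C'/t$.*

See Section C.1. For a constant $\rho\in(0,1]$ chosen below, define
$$\Omega_t=\{\|\bar x_t-\mu\|\le\rho\alpha\},\qquad \nu_t=\|\bar x_t-\mu\|+\sqrt{\varepsilon_t},$$
$$b_t=\nu_t(1+\|w_t\|)+|\hat J_t-J_\pi|,\qquad b_t^*=\nu_t(1+|p_t^*|)+|\hat J_t-J_\pi|.$$
The main step splits the tracking error into a slow part and a fast part.

**Lemma 4.** *There are $\mathcal F_t$-measurable $\hat y_t\in\mu^\perp$ and $\hat p_t\in\mathbb R$ such that $Z_t=\|\hat y_t\|+|\hat p_t|$ satisfies*
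$$\|w_t-y_*-p_t^*\mu\|\le C(Z_t+b_t^*),\qquad Z_t\le C(1+\|w_t\|+|p_t^*|).\tag{3}$$
*On $\Omega_t$,*
$$
\begin{aligned}
\hat y_{t+1}&=(I-\alpha_tM)\hat y_t+\varepsilon_tn_{t+1}+O(\varepsilon_tb_t),\\
\hat p_{t+1}&=(1+\alpha^2\zeta_{t+1})\hat p_t+O(\alpha^2\|\hat y_t\|+\alpha b_t).
\end{aligned}\tag{4}
$$
*Here $M\to M_0$ as $\alpha\to0$, $\mathbb E_tn_{t+1}=0$, $\|n_{t+1}\|\le C(1+\|w_t\|)$, $|\zeta_{t+1}|\le C$ and $\mathbb E_t\zeta_{t+1}\le-\mathcal E/2$. The constants do not depend on $\rho$.*

See Section C.2. Let $D_t=\mathbb I_{\Omega_t^c}\big(1+\|w_t\|^2+(p_t^*)^2\big)$. We state the drift inequality for possibly indefinite forms, which Theorem 3 will need.

**Lemma 5.** *Fix $\theta\ge0$ and a symmetric $Q$ with $Q(M_0+\theta I)+(M_0+\theta I)^\top Q\succeq4I$ on $\mu^\perp$. There are $\rho,c_1>0$, independent of the learning rates, such that $V_t=\hat y_t^\top Q\hat y_t+c_1(\varepsilon_t/\alpha)\hat p_t^2$ satisfies*
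$$\mathbb E_tV_{t+1}\le(1+2\theta\alpha_t)V_t-c\alpha_tZ_t^2+C\alpha_t(b_t^*/\alpha)^2+CD_t,\tag{5}$$
$$\mathbb E_t\hat p_{t+1}^2\le(1-c\alpha^2)\hat p_t^2+C\big(\alpha^2\|\hat y_t\|^2+(b_t^*)^2+D_t\big).\tag{6}$$

See Section C.3. The event $\Omega_t^c$ is eventually rare, but the iterates could be large on it. A bound valid on every trajectory handles this. Let $\Phi_{t,s}$ be the product of the matrices $I+\alpha_je_j\Delta_j^\top$ over $s\le j<t$, with later factors on the left.

**Lemma 6.** *Under Assumption LR, $\|\Phi_{t,s}\|\le\Lambda\exp\big(\alpha^2\Lambda^{-3/5}(t-s)\big)$.*

**Lemma 7.** *We have $\mathbb E(b_t^*)^2\le C'\exp(-c\sum_{j<t}\alpha_j)+C\varepsilon_t$. In case (a), $\mathbb ED_t\le C'e^{-c\alpha^2t}$. In case (b), with $L=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$,*
$$\mathbb ED_t\le\varepsilon^4(1+\mathbb E\|w_{t-L}\|^2)\qquad(t\ge L).$$

See Sections C.4 and C.5.

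By Assumption 3.3, all eigenvalues of $M_0$ have positive real part. We can thus take $\theta=0$ and $Q\succ0$. Let $v_t=\mathbb EV_t$. Since $V_t\le CZ_t^2$, inequality (5) and Lemma 7 give
$$v_{t+1}\le(1-c_2\alpha_t)v_t+\alpha_t(C'g_t+C\varepsilon_t/\alpha^2)+C\,\mathbb ED_t,\qquad g_t=\prod_{j<t}(1-c_3\alpha_j),$$
where $c_2>0$ and $c_3\le c_2/4$ is a small positive constant.

In case (a), $g_t$ is of order $t^{-c_3\alpha}$. Both $\varepsilon_t/\alpha^2$ and $\mathbb ED_t/\alpha_t$ are therefore at most $C'g_t$. Induction gives $v_t\le a_t:=A'g_t$ for a large $A'$.

In case (b), (3) and Lemma 3 give $\mathbb E\|w_t\|^2\le C(1+\alpha v_t/\varepsilon)$. Hence
$$\mathbb ED_t\le C\varepsilon^4+C\alpha_t\varepsilon^2v_{t-L}\qquad(t\ge L).$$
We show by induction that $v_t\le a_t:=A'g_t+A\varepsilon/\alpha^2$, where $A$ is independent of the learning rates. A large $A'$ covers $t\le L$. Since $\alpha_tL\le2\alpha\ln(1/\varepsilon)$, we have $a_{t-L}\le a_t/\varepsilon$. The delayed term thus contributes at most $c_2\alpha_ta_t/2$. For large $A$ and $A'$,
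$$v_{t+1}\le(1-c_2\alpha_t/2)a_t+\alpha_t(C'g_t+C\varepsilon/\alpha^2)\le a_{t+1}.$$

In both cases $\mathbb E\|\hat y_t\|^2\le Ca_t$. After enlarging $A'$, we also have $\hat p_0^2\le a_0$ and $\mathbb E(b_t^*)^2+\mathbb ED_t\le C\alpha^2a_t$. Thus (6) gives
$$\mathbb E\hat p_{t+1}^2\le(1-c\alpha^2)\mathbb E\hat p_t^2+C\alpha^2a_t.$$
Because $a_{t+1}\ge(1-c_3\alpha_t)a_t\ge(1-c\alpha^2/2)a_t$, induction gives $\mathbb E\hat p_t^2\le Ca_t$. The first inequality in (3) completes the proof. ∎

### 5.2 Proofs of Theorems 1 and 2

The two theorems are cases (a) and (b) of Assumption LR. In case (a), the bound of Theorem 4 is at most $C'(t+1)^{-c\alpha}$, with $c\alpha<1$. In case (b), $\varepsilon/\alpha^2=(1-\lambda)^3/\eta^2$.

The bounds on $w_t$ follow because $y_*+p_t^*\mu\in\overleftarrow W_*+\mathbb R\mu$. The bounds on $\bar w_t$ follow from Jensen's inequality and Lemma 3.

In case (a), the series $\sum_{t\ge1}t^{-1}\|w_t-y_*-p_t^*\mu\|^2$ has finite expectation. By Kronecker's lemma, the averaged tracking error tends to zero almost surely. Lemma 3 then gives $\bar w_t\to w_\infty$ almost surely. ∎

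### 5.3 Proof of Theorem 3

**(i)** We have $\det\Phi_{t,0}=\prod_{j<t}(1+\alpha_je_j^\top\Delta_j)$. There are countably many finite histories, so no factor can vanish unless $\alpha$ lies in a countable set.

Lemma 8 in Appendix A and the Borel–Cantelli lemma give $e_j=(j+1)\mu+O(\sqrt j\ln j)$ almost surely. Since $\xi>1/2$, the $j$-th factor is $1+(j+1)\alpha_j\Delta f_j+o(1)$. Along transitions with $\Delta f_j=0$, it tends to 1. The other transitions have positive frequency, and along them its absolute value eventually exceeds 2 under either hypothesis. So $|\det\Phi_{t,0}|$ grows at least exponentially, and hence so does $\|\Phi_{t,0}\|$.

Fix such a trajectory. The vector $w_t-\Phi_{t,0}w_0$ does not depend on $w_0$. The initial points with $\|w_t\|\le\|\Phi_{t,0}\|/t^2$ therefore lie in a slab of width $2/t^2$. By Borel–Cantelli on each ball, almost every $w_0$ lies in only finitely many of these slabs. Fubini's theorem proves the claim.

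**(ii)** The difference of two runs on one trajectory is a run with $r\equiv0$ and $\hat J_0=0$. The initial points for which such a homogeneous run is bounded in $L^2$ form a subspace. It suffices to find one point outside it.

For a homogeneous run take $y_*=0$, so that $p_t^*=0$. Lemmas 4 and 5 use Assumption 3.3 only to produce a bounded $y_*$, so they apply. By (10) below, $(\hat y_t,\hat p_t)$ is now linear in $w_t$. Rescaling $w_0$ removes the inhomogeneous terms from (3) and (5). In particular, $Z_t$ is comparable to $\|w_t\|$.

Choose $\theta>0$ so that $M_0+\theta I$ has an eigenvalue with negative real part and none on the imaginary axis. Solving Lyapunov equations on its two spectral subspaces gives a $Q$ as in Lemma 5 that is not positive semidefinite. Fix $y$ with $y^\top Qy=-1$. We have
$$\mathbb E_tV_{t+1}\le(1+2\theta\alpha_t)V_t+C\,\mathbb I_{\Omega_t^c}\|w_t\|^2 .\tag{7}$$

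For large $s$, some history up to time $s$ has positive probability and satisfies $\|\bar x_s-\mu\|\le\rho\alpha/2$. Condition on it. Each factor of $\Phi_{s,0}$ is $I+O(\alpha)$ and hence invertible. We can therefore choose $w_0$ so that $(\hat y_s,\hat p_s)=(y,0)$. Then $V_s=-1$ and $\|w_s\|\le C$.

By (8) and Lemma 6, the last term in (7) has conditional mean at most $C'e^{-c\alpha^2t}$ for $t\ge s$, with $C'$ independent of $s$. For large $s$, these means sum to at most $1/2$. The conditional mean of $V_t$ is thus at most $-\frac12\prod_{j=s}^{t-1}(1+2\theta\alpha_j)$, which tends to $-\infty$. Since $|V_t|\le C\|w_t\|^2$, this run is unbounded in $L^2$. ∎

## 6 Examples

The following examples are exact computations.

**A reversed ranking.** If the chain is reversible and the reward depends only on the state, then $u_\pi=P\bar v_\pi$. The tabular limit in Theorem 1 is therefore
$$-u_\pi=r-J_\pi\mathbf 1-\bar v_\pi$$
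up to a constant. Take two states with $P(1,2)=0.1$, $P(2,1)=0.2$ and $r=(1,0)$. Then $d_\pi=(2/3,1/3)$ and $\bar v_\pi(1)-\bar v_\pi(2)=10/3$. For every $\lambda<1$, all points of $\overline W_*$ have this difference. Theorem 1 instead gives $\bar w_t(1)-\bar w_t(2)\to-7/3$ almost surely.

**An unstable pair of features.** Let the state consist of independent signs $\sigma_1,\sigma_2$ that flip with probabilities $1/8$ and $1/2$. Take $x=(1+2\sigma_1+\sigma_2,\ \sigma_1+\sigma_2)^\top$. These features are linearly independent and do not span $\mathbf 1$. Here
$$\mu=\begin{pmatrix}1\\0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad \ell=\begin{pmatrix}2\\3/2\end{pmatrix},\qquad G(z)=\frac{2z-1/2}{z^2+7z+1}.$$
Since $G(1/4)=0$, Theorem 3(ii) applies.

## 7 Conclusion

Average-reward TD(1) is not the limit of the theory for $\lambda<1$. Under our assumptions it approximates the time-reversed value function, and so does TD($\lambda$) near $\lambda=1$ over a polynomial range of learning rates.

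Several cases remain open. We do not treat $\mu=0$, which includes centered features and tabular features with uniform $d_\pi$. We do not treat intermediate $\alpha$, or the boundary case in which the rightmost zeros of $G$ lie on the imaginary axis. We also do not prove that the exponent $3/2$ in Theorem 2 is sharp. Describing the passage from the reversed solution to the forward one at smaller learning rates is a natural next problem.

## A Auxiliary Lemmas and Notations

If a function $\varphi$ of the state has stationary mean zero, then $(I-P)\varphi^\sharp=\varphi$ has a unique solution $\varphi^\sharp$ of mean zero. It depends linearly on $\varphi$.

**Lemma 8.** *Let $\varphi(s,a)$ be a fixed function with stationary mean zero. Let $a_s,\dots,a_t$ be positive, deterministic and monotone, and put $\sigma^2=\sum_j a_j^2$. Then for all $\tau>0$,*
$$\Pr\Big(\Big\|\sum_{j=s}^ta_j\varphi(S_j,A_j)\Big\|>\tau\ \Big|\ \mathcal F_s\Big)\le Ce^{-c\tau^2/\sigma^2}.$$

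*Proof.* Average $\varphi$ over actions and let $\chi$ be the Poisson solution for the result. Then $\varphi(S_j,A_j)+\chi(S_{j+1})-\chi(S_j)$ is a bounded martingale difference. By summation by parts and monotonicity, the added terms contribute $O(\max_ja_j)=O(\sigma)$. Apply the Azuma–Hoeffding inequality to each coordinate. ∎

The weights of the $x_j$ in $\bar x_t$ are monotone, are at most $\varepsilon_t$, and sum to at most 1. So for $-1\le s\le t$, with $\mathcal F_{-1}$ trivial,
$$\Pr\Big(\Big\|\bar x_t-\mu-\prod_{j=s+1}^t(1-\varepsilon_j)\,(\bar x_s-\mu)\Big\|>\tau\ \Big|\ \mathcal F_s\Big)\le Ce^{-c\tau^2/\varepsilon_t}.\tag{8}$$

## B Proofs in Section 3

### B.1 Proof of Lemma 1

(i) Let $m_i>0$ be the stationary probability of group $i$. Then $\Sigma=\operatorname{diag}(m)-mm^\top$, $\mathcal N=\mathbb R\mathbf 1$ and $\mu=\Pi m$. Fix $z$ with $\operatorname{Re}z\ge0$. Put $v_i=-1/(m_i+z)$ and $a=\sum_im_i/(m_i+z)$. Then $(\Sigma+zI)v=-\mathbf 1+am$. Applying $\Pi$ and using $\ell\in\mathcal N^\perp$ gives $aG(z)=\ell^\top v$.

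Let $F$ and $F'$ be the probabilities of the groups containing $S$ and $S'$. Since $f(S')-F'$ is constant,
$$\ell^\top v=\overline{\mathbb E}\int_F^{F'}\frac{F'}{(y+z)^2}\,dy=\overline{\mathbb E}\int_F^{F'}\frac{F'-y}{(y+z)^2}\,dy=\int_0^1\frac{k(y)}{(y+z)^2}\,dy.$$
The second equality holds because $F$ and $F'$ have the same law. In the third,
$$k(y)=\overline{\mathbb E}\big[|F'-y|\,\mathbb I\{y\text{ lies between }F\text{ and }F'\}\big]\ge0.$$
Assumptions 3.1 and 3.2 make $k$ positive on an interval. For real $z\ge0$, the last integral is positive. For $\operatorname{Im}z>0$, the argument of $y+z$ lies in $(0,\pi/2)$, so the integral has negative imaginary part. Conjugation covers $\operatorname{Im}z<0$. Hence $G(z)\neq0$.

(ii) Here $\ell=\Sigma\mu$. So $G(z)$ is a nontrivial nonnegative combination of the numbers $\sigma/(\sigma+z)$, where $\sigma$ ranges over the positive eigenvalues of $\Sigma$. Each has positive real part.

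(iii) If $\Sigma\mu=\sigma\mu$, then $G(z)=\mathcal E/(\sigma+z)$. ∎

### B.2 Proof of Lemma 2

For small $\alpha$, the matrix $K$ is diagonally similar to the matrix with entries $P(s,s')(1+\alpha\Delta f)e^{-\alpha\Delta f}$, where $\Delta f=f(s')-f(s)$. The latter is irreducible and substochastic, and some row sum is below 1. So $I-K$ is invertible. Define, coordinatewise,
$$H=(I-K)^{-1}\Theta x,\quad H_0=(I-K)^{-1}\mathbf 1,\quad M=\overline{\mathbb E}[H(S')\Delta^\top],\quad m=\overline{\mathbb E}[H(S')(R-J_\pi)].$$
The function $H$ takes values in $\mu^\perp$. Taking stationary means in the equations for $H$ and $H_0$ gives
$$M\mu=\overline{\mathbb E}[H(S')\Delta f]=0,\qquad \overline{\mathbb E}[H_0(S')\Delta f]=-1/\alpha.\tag{9}$$

**Lemma 9.** *Under Assumptions 3.1 and 3.2, $H(s)=h/\alpha+O(1)$ for a vector $h=O(1)$ that does not depend on $s$. Also $m=O(1)$, and $M\to M_0$ as $\alpha\to0$. For $\operatorname{Re}z\ge0$, the number $-z$ is an eigenvalue of $M_0$ on $\mu^\perp$ if and only if $G(z)=0$.*

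*Proof.* Write $K=P+\alpha B$, where $(B\psi)(s)=\overline{\mathbb E}[\Delta f\,\psi(S')\mid S=s]$. On pairs consisting of a mean-zero function and a scalar, consider
$$\mathcal L_\alpha(\psi,a)=\big((I-P)(\psi+af)-\alpha(B\psi-\overline{\mathbb E}B\psi),\ \ \overline{\mathbb E}B\psi\big).$$
If $\mathcal L_0(\psi,a)=0$, then $\psi+af$ is constant and $0=\overline{\mathbb E}B\psi=-a\mathcal E$. So $\mathcal L_0$ is invertible, and $\mathcal L_\alpha^{-1}\to\mathcal L_0^{-1}$.

Fix $y\perp\mu$, let $\varphi=Xy$, and solve $\mathcal L_\alpha(\psi,a)=(\varphi,0)$. Since $B\mathbf 1=(P-I)f$, we get $(I-K)(\psi+a/\alpha)=\varphi$. Thus $y^\top H=\psi+a/\alpha$ with $\psi$ and $a$ bounded. The constant $a/\alpha$ contributes nothing to $M$ or $m$.

At $\alpha=0$, the function $\psi$ equals $\varphi^\sharp-af$ up to a constant. Moreover,
$$\overline{\mathbb E}[\varphi^\sharp(S')\Delta]=\overline{\mathbb E}[((I-P)\varphi^\sharp)(S)\,x(S)]=\Sigma y.$$
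Hence $\overline{\mathbb E}[\psi(S')\Delta]=\Sigma y-a\ell$. The condition $\overline{\mathbb E}B\psi=0$ gives $a=\mu^\top\Sigma y/\mathcal E$. This proves $M\to M_0$.

Finally, $y\mapsto w=(I-\mu\ell^\top/\mathcal E)y$ is a bijection from $\mu^\perp$ to $\ell^\perp$, with inverse $\Theta$. Under it, $M_0y=-zy$ says that $(\Sigma+zI)w$ is a multiple of $\mu$. A nonzero such $w\in\ell^\perp$ exists exactly when $G(z)=0$. ∎

We now prove Lemma 2. The space $\mathcal T$ is spanned by $H_0$ and the coordinates of $H$. So $\overleftarrow W_*$ is defined by $Mw+m=0$ and $\overline{\mathbb E}[H_0(S')\delta(w)]=0$.

Under Assumption 3.3, $M$ has a uniformly bounded inverse on $\mu^\perp$ for small $\alpha$. By (9), the first equation defines a line $y_*+\mathbb R\mu$ with $y_*\perp\mu$ and $y_*=O(1)$. The second selects the single point
$$w_\infty=y_*+p_\infty\mu,\qquad p_\infty=\alpha\overline{\mathbb E}[H_0(S')\delta(y_*)].$$

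By (1), the defining equations can be written as $\overline{\mathbb E}[\psi(S')(v(S')-v(S))]=0$ for all $\psi\in\mathcal T$, where $v=u_\pi+Xw$. Their unique solution is linear in $u_\pi$. It equals $w$ whenever $u_\pi+Xw$ is constant. This is the projection property. ∎

## C Proofs in Section 5.1

### C.1 Proof of Lemma 3

Let $\chi$ solve $((I-P)\chi)(s)=\mathcal E-\frac12\overline{\mathbb E}[(\Delta f)^2\mid S=s]$. Put $\omega=\exp(-\alpha f+\alpha^2\chi)$, so that $\omega=1+O(\alpha)$. Define $\zeta_{t+1}$ by
$$1+\alpha^2\zeta_{t+1}=(1+\alpha\Delta f_t)\,\omega(S_{t+1})/\omega(S_t).$$
Taylor expansion gives $\zeta_{t+1}=\chi(S_{t+1})-\chi(S_t)-\frac12(\Delta f_t)^2+O(\alpha)$. So $|\zeta_{t+1}|\le C$ and $\mathbb E_t\zeta_{t+1}\le-\mathcal E/2$.

Let $\varphi=Xy_*-\bar v_\pi$. The forward Bellman equation gives $\delta_t(y_*)=\varphi(S_{t+1})-\varphi(S_t)+N_{t+1}$, where $N_{t+1}$ is a bounded martingale difference. The variable $a_t=\omega(S_t)(p_t^*-\alpha\varphi(S_t))$ therefore satisfies
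$$a_{t+1}=(1+\alpha^2\zeta_{t+1})a_t+\alpha N_{t+1}+O(\alpha^2).$$
Using $(a+b)^4\le a^4+4a^3b+C(a^2b^2+b^4)$ and Young's inequality,
$$\mathbb E_ta_{t+1}^4\le(1-2\mathcal E\alpha^2+C\alpha^4)a_t^4+C\alpha^2(1+|a_t|^3)\le(1-\mathcal E\alpha^2)a_t^4+C\alpha^2.$$
This proves the moment bound.

Since $KH_0=H_0-\mathbf 1$,
$$p_t^*=H_0(S_t)p_t^*-\mathbb E_t[H_0(S_{t+1})p_{t+1}^*]+\alpha\mathbb E_t[H_0(S_{t+1})\delta_t(y_*)].$$
The last term is a function of $S_t$ with stationary mean $p_\infty$. Apply the Poisson equation to it. Then $\sum_{j<t}(p_j^*-p_\infty)$ is a martingale plus boundary terms, and both the increments and the boundary terms have second moments at most $C'$. This gives the mean squared bound. The martingale strong law and Borel–Cantelli give almost sure convergence. ∎

### C.2 Proof of Lemma 4

**Moving coordinates.** Define
$$q(v)=\mu+\frac{\Theta v}{\max\{\mu^\top v/\|\mu\|^2,\,1/2\}},\qquad p_t=\frac{\mu^\top w_t}{\|\mu\|^2},\qquad y_t=w_t-p_tq(\bar x_t)\in\mu^\perp.$$
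The map $q$ is Lipschitz on bounded sets and smooth near $\mu$. At $\mu$ its value is $\mu$ and its derivative is $\Theta$.

On $\Omega_t$, the vector $\bar x_t$ is a multiple of $q(\bar x_t)$. Thus (2) gives $w_{t+1}=y_t+p_{t+1}q(\bar x_t)$, and so
$$y_{t+1}=y_t-p_{t+1}\big(q(\bar x_{t+1})-q(\bar x_t)\big).$$
Use $\Theta\mu=0$ and $0\le\varepsilon_t-\varepsilon_{t+1}\le\varepsilon_t^2$. On $\Omega_t$ we obtain
$$
\begin{aligned}
y_{t+1}&=y_t-\varepsilon_tp_{t+1}\Theta x_{t+1}+O(\varepsilon_tb_t),\\
p_{t+1}&=(1+\alpha\Delta f_t)p_t+\alpha\delta_t(y_t)+O(\alpha b_t).
\end{aligned}
$$
In particular, $\|y_{t+1}-y_t\|\le C\varepsilon_t(1+\|w_t\|)\le Cb_t$.

**Correctors.** The function $s\mapsto\overline{\mathbb E}[\alpha H(S')\delta(y)\mid S=s]-\alpha M(y-y_*)$ has mean zero. Let $U(\cdot,y)$ be its Poisson solution. By Lemma 9, $U$ is affine in $y$ with $O(1)$ coefficients. Define
$$
\begin{aligned}
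\hat y_t&=y_t-y_*-\varepsilon_t(KH)(S_t)\,p_t-\varepsilon_tU(S_t,y_t),\\
\hat p_t&=\omega(S_t)\big(p_t-p_t^*-\alpha x_t^\top(y_t-y_*)\big).
\end{aligned}\tag{10}
$$
Since $\varepsilon_t/\alpha\le\sqrt{\varepsilon_t}$,
$$\|\hat y_t-(y_t-y_*)\|\le C\sqrt{\varepsilon_t}\,(1+\|w_t\|)\le Cb_t.\tag{11}$$
The second bound in (3) follows. For the first, insert $\|w_t\|\le C(1+|p_t^*|+\|y_t-y_*\|+|p_t-p_t^*|)$ into (11) and absorb the small terms. This gives
$$\|y_t-y_*\|+|p_t-p_t^*|\le C(Z_t+b_t^*).$$
Together with $|p_t^*|\,\|q(\bar x_t)-\mu\|\le Cb_t^*$, this proves (3).

**The slow recursion.** In the definition of $\hat y_{t+1}$, replace $\varepsilon_{t+1}$ by $\varepsilon_t$ and $U(\cdot,y_{t+1})$ by $U(\cdot,y_t)$. This costs $O(\varepsilon_t^2(1+\|w_t\|)/\alpha)=O(\varepsilon_tb_t)$. Since $\Theta x+KH=H$ and $\alpha H=O(1)$,
$$\hat y_{t+1}=y_t-y_*-\varepsilon_t\Xi+O(\varepsilon_tb_t),$$
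where
$$\Xi=H(S_{t+1})(1+\alpha\Delta f_t)p_t+\alpha H(S_{t+1})\delta_t(y_t)+U(S_{t+1},y_t).$$
The definitions of $K$ and $U$ give
$$\mathbb E_t\Xi=(KH)(S_t)p_t+\alpha M(y_t-y_*)+U(S_t,y_t).$$
By Lemma 9, $\Xi-hp_t/\alpha=O(1+\|w_t\|)$. So $n_{t+1}=\mathbb E_t\Xi-\Xi$ has the stated bound. Using (11) to replace $y_t-y_*$ by $\hat y_t$ in the term containing $M$ gives the first line of (4).

**The fast recursion.** Let $a_t=\hat p_t/\omega(S_t)$. Subtracting the recursions for $p_t$ and $p_t^*$ gives
$$a_{t+1}=(1+\alpha\Delta f_t)a_t+\alpha^2\Delta f_t\,x_t^\top(y_t-y_*)-\alpha x_{t+1}^\top(y_{t+1}-y_t)+O(\alpha b_t).$$
Multiplying by $\omega(S_{t+1})$ and using (11) gives the second line of (4). ∎

### C.3 Proof of Lemma 5

Off $\Omega_t$, (3) and the one-step updates give $Z_t^2+Z_{t+1}^2\le CD_t$. Both claims follow there.

On $\Omega_t$, expand the squares in (4). Use $M\to M_0$, Young's inequality and $\varepsilon_t^2(1+\|w_t\|)^2\le\varepsilon_tb_t^2$ to get
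$$\mathbb E_t[\hat y_{t+1}^\top Q\hat y_{t+1}]\le(1+2\theta\alpha_t)\hat y_t^\top Q\hat y_t-2\alpha_t\|\hat y_t\|^2+C\alpha_t(b_t/\alpha)^2,$$
$$\mathbb E_t\hat p_{t+1}^2\le(1-\mathcal E\alpha^2/2)\hat p_t^2+C(\alpha^2\|\hat y_t\|^2+b_t^2).$$
Add $c_1\varepsilon_t/\alpha$ times the second inequality to the first, where $Cc_1\le1$. Since $\varepsilon_{t+1}\le\varepsilon_t$, this gives (5) with $b_t$ in place of $b_t^*$.

By (3), $b_t\le C(\nu_tZ_t+b_t^*)$. On $\Omega_t$ we have $\nu_t\le2\rho\alpha$ once $\Lambda\ge\rho^{-2}$. Hence $b_t^2\le C\rho^2\alpha^2Z_t^2+C(b_t^*)^2$. A small enough $\rho$ yields both (5) and (6). ∎

### C.4 Proof of Lemma 6

Let $k_j=\alpha\bar x_j$, so that $\|k_j\|\le C\alpha$ and $\|k_{j+1}-k_j\|\le C\alpha\varepsilon_0$. Consider $v_{j+1}=v_j+k_j\Delta_j^\top v_j$ on a block $s\le j\le s+n$. Here $n=\lfloor c_4(\alpha\varepsilon_0)^{-2/3}\rfloor$ with $c_4$ small. Put
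$$a_j=\sum_{i=s}^{j-1}\Delta_i^\top v_i,\qquad z_j=v_j-a_jk_j,\qquad \tilde a_j=a_j-x_j^\top z_j,\qquad \psi_j=k_j^\top\Delta_j.$$
Direct substitution gives
$$z_{j+1}-z_j=-a_{j+1}(k_{j+1}-k_j),\qquad \tilde a_{j+1}=(1+\psi_j)\tilde a_j+\psi_jx_j^\top z_j-x_{j+1}^\top(z_{j+1}-z_j).$$

By summation by parts, the sum of $\psi_j$ over any subinterval of the block is $O(\alpha+n\alpha\varepsilon_0)=O(1)$. Also $|\psi_j|\le1/2$, so $\ln(1+\psi_j)\le\psi_j-\psi_j^2/3$. On every subinterval, therefore,
$$\prod_j(1+\psi_j)\le C\exp\Big(-\tfrac13\sum_j\psi_j^2\Big).$$
For $l<s+n$, Cauchy–Schwarz gives
$$\sum_{i=s}^{l}|\psi_i|\prod_{j=i+1}^{l}(1+\psi_j)\le C\sqrt n\Big(\sum_{i=s}^l\psi_i^2e^{-\frac23\sum_{j=i+1}^l\psi_j^2}\Big)^{1/2}\le C\sqrt n.$$
The last step compares the sum with $\int_0^\infty e^{-2y/3}dy$.

Let $A$ and $Z$ be the maxima of $|a_j|$ and $\|z_j\|$ on the block. The two recursions imply
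$$A\le C\sqrt n\,Z+Cn\alpha\varepsilon_0A,\qquad Z\le\|v_s\|+Cn\alpha\varepsilon_0A.$$
Since $n^{3/2}\alpha\varepsilon_0\le c_4^{3/2}$ is small, we get $A\le C\sqrt nZ$ and $Z\le2\|v_s\|$. Throughout the block,
$$\|v_j\|\le C(1+\alpha\sqrt n)\|v_s\|\le C\Lambda^{1/3}\|v_s\|\le\Lambda\|v_s\|.$$
Concatenating blocks gives $\|\Phi_{t,s}\|\le\Lambda^{1+(t-s)/n}$. Finally, $n^{-1}\ln\Lambda\le C\alpha^2\Lambda^{-2/3}\ln\Lambda\le\alpha^2\Lambda^{-3/5}$. ∎

### C.5 Proof of Lemma 7

**The bound on $b_t^*$.** By (8) with $s=-1$,
$$(\mathbb E\nu_t^4)^{1/2}\le C\exp\Big(-2\sum_{j\le t}\varepsilon_j\Big)+C\varepsilon_t.$$
The error $\hat J_t-J_\pi$ is an initial term of size $O(\exp(-c_\beta\sum_{j<t}\alpha_j))$ plus a sum of centered rewards with monotone weights.

In case (a), the $j$-th weight is at most $C'(j+t_0)^{c_\beta\alpha-1}(t+t_0)^{-c_\beta\alpha}$. As $c_\beta\alpha<1/2$, the squared weights sum to at most $C'(t+t_0)^{-2c_\beta\alpha}$. In case (b), they sum to at most $c_\beta\alpha\varepsilon$. Lemmas 3 and 8 and Cauchy–Schwarz give the claim.

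**The bound on $D_t$.** Variation of constants and Lemma 6 give, on every trajectory,
$$1+\|w_t\|\le C(t-s+1)\Lambda e^{\alpha^2\Lambda^{-3/5}(t-s)}(1+\|w_s\|).\tag{12}$$
By Lemma 3, the term $(p_t^*)^2$ contributes at most $C\Pr(\Omega_t^c)^{1/2}$ to $\mathbb ED_t$.

In case (a), (8) gives $\Pr(\Omega_t^c)\le C'e^{-c\alpha^2t}$. For large $\Lambda$, this dominates the square of the growth factor in (12) with $s=0$.

In case (b), $(1-\varepsilon)^L\le\varepsilon$. So (8) gives $\Pr(\Omega_t^c\mid\mathcal F_{t-L})\le Ce^{-c\Lambda}$. Since $\ln(1/\varepsilon)\le\sqrt\Lambda$, we have $L\le e^{2\sqrt\Lambda}$ and $\alpha^2\Lambda^{-3/5}L\le2\Lambda^{9/10}$. Applying (12) with $s=t-L$ yields, for large $\Lambda$,
$$\mathbb ED_t\le Ce^{C\Lambda^{9/10}-c\Lambda}(1+\mathbb E\|w_{t-L}\|^2)\le\varepsilon^4(1+\mathbb E\|w_{t-L}\|^2).$$
∎
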